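# Exponential lower bounds for path-following interior-point methods on sufficient linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The iteration bounds of interior-point methods for sufficient linear complementarity problems grow with the handicap $\kappa$ of the matrix, which can be exponential in the input size. We prove that no choice of search direction removes this growth, as long as the trajectory stays in a wide neighbourhood of the central path. We construct $P$-matrices of order $n$ with $O(n)$-bit integer entries and the following property. For every diagonal rescaling fixed before the right-hand side is known, some right-hand side forces every polygonal path in the neighbourhood to use $2^{\Omega(n)}$ segments between a large and a small complementarity gap. From a suitable central point, the bound also holds for feasible gap-descent methods that use no neighbourhood. For a fixed neighbourhood, large $\kappa$ and a suitable range of reduction factors $\omega$, the worst-case number of segments needed to divide the gap by $\omega$ has order exactly $\sqrt{\kappa n}\log\omega$. For deterministic games with discount factor $\gamma$ we obtain the lower bound $\Omega(1/(1-\gamma))$ in a fixed neighbourhood.

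**Keywords** Linear complementarity problem · Interior-point method · Search direction · Handicap · Lower bound

**Mathematics Subject Classification** 90C33 · 90C51 · 90C60

## 1 Introduction

Darvay [4] showed that new search directions for interior-point methods (IPMs) can be obtained by applying a function $\varphi$ to the centering equation before linearizing it. Darvay, Papp and Takács [6] analysed the choice $\varphi(t)=t-\sqrt t$ for linear optimization (LO) and recovered the classical bound $O(\sqrt n\log\frac n\epsilon)$. Their direction was later extended to linear complementarity problems (LCPs) with sufficient matrices [5], and a whole class of such transformations was treated in [11].

For these problems a better direction could decide whether the method is polynomial at all. Since the work of Kojima, Megiddo, Noma and Yoshise [15], the iteration bounds have depended on the handicap $\kappa$ of the matrix. De Klerk and E.-Nagy [14] showed that $\kappa$ can be exponential in the input size. E.-Nagy and Végh [8] replaced $\kappa$ by the smallest handicap attainable by diagonal rescaling, which is zero for triangular $P$-matrices. Ma, Végh and Vladu [16] recently improved on the linear dependence on $\kappa$. For discounted games, where $\kappa=O(n/(1-\gamma)^2)$ by [10], their bound is proportional to $1/(1-\gamma)$. A large handicap makes these guarantees weak, but it does not show that a method with adaptive steps is slow.

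Lower bounds for IPMs have mostly concerned LO. Todd and Ye [20] proved that long-step methods may need $\Omega(n^{1/3})$ iterations, and redundant Klee–Minty cubes give almost $\sqrt n$ [7,19]. Allamigeon et al. [1] obtained a bound that is exponential in the dimension, using data with exponentially many bits. None of these bounds is superpolynomial in the input size. To our knowledge, no such bound was known for path-following methods with adaptive steps on sufficient LCPs.

In this paper we prove one. As in [1,2], we count the segments of a polygonal path in a wide neighbourhood of the central path, so the way the directions are computed plays no role. The results are the following.

- There are $P$-matrices of order $n$ with $O(n)$-bit entries such that, for every diagonal rescaling, some right-hand side with $O(n)$-bit entries requires $2^{\Omega(n)}$ segments. The neighbourhood may have exponential width (Corollary 5.5).
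- From a suitable point of the central path, the same bound holds for every feasible descent method for the gap, without any neighbourhood (Corollary 5.5).
- For a fixed neighbourhood and large $\kappa$, dividing the gap by a large factor $\omega$ takes $\Omega(\sqrt{\kappa n}\log\omega)$ segments, provided that $\log\omega\cdot\log(\kappa n)$ is at most a small multiple of $n$. This order is exact (Theorem 5.4 and Proposition 6.1).
- In a fixed neighbourhood, $\Omega(1/(1-\gamma))$ segments are needed for the standard LCP of a deterministic discounted game with $O(\log\frac1{1-\gamma})$ states (Theorem 7.1).

These are lower bounds for a class of methods, not for the problem itself. In particular, the rescaling must be fixed before the right-hand side, so methods that adapt it during the run, such as [8], are not covered. Proposition 6.2 shows that this restriction is necessary.

The construction uses two known ingredients. One is Murty's triangular matrix [18], with the doubling effect that goes back to Klee and Minty [13]. The other is an odd cycle of the kind used by Morris [17] against randomized pivot rules. Murty's matrix is positive semidefinite, so alone it is harmless for IPMs. We join three copies of it in a cycle. Under any rescaling, one copy then drives the next through exponentially many turns while the gap changes by a bounded factor.

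Section 2 introduces the problem and the neighbourhoods, and Section 3 relates Newton steps to polygonal paths. The instances are defined in Section 4 and analysed in Section 5. Section 6 discusses sharpness, Section 7 treats games, and Section 8 concludes.

Products, quotients, functions and inequalities of vectors are understood componentwise. The all-one vector is $e$. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. A *polygonal path* is a continuous, piecewise affine map defined on a compact interval.

## 2 The linear complementarity problem

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the problem $\mathrm{LCP}(M,q)$ asks for vectors $x,s$ with
$$s=Mx+q,\qquad x\ge0,\quad s\ge0,\qquad xs=0 .$$
A pair satisfying all conditions except possibly the last one is *feasible*, and $x^Ts$ is its *gap*. The matrix $M$ is a $P_*(\kappa)$-matrix, where $\kappa\ge0$, if
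$$x^TMx+4\kappa\sum_{j=1}^n\max\{x_j(Mx)_j,0\}\ge0\qquad\text{for all }x\in\mathbb R^n. \tag{2.1}$$
The smallest such $\kappa$ is the *handicap*. The matrices with finite handicap are exactly the sufficient matrices [21].

A *$P$-matrix* has positive principal minors. Equivalently, $x(Mx)\le0$ implies $x=0$. For a $P$-matrix the LCP has a unique solution for every $q$ [3]. Moreover, for every $w>0$ and $\mu>0$ there is exactly one feasible pair with $xs=\mu w$, and it depends smoothly on $\mu$ [15]. These pairs form the *$w$-central path*. The usual central path corresponds to $w=e$. It also exists and is smooth for every sufficient LCP with a strictly feasible point [15].

To include infeasible methods we allow a bounded residual. Let
$$\mathcal F=\{(x,s)\ge0:\ \|s-Mx-q\|_\infty\le1\}.$$
For $w>0$ and $\Lambda\ge1$, the *neighbourhood of width $\Lambda$* is
$$\mathcal N(w,\Lambda)=\{(x,s)\in\mathcal F:\ \mu w\le xs\le\Lambda\mu w\ \text{ for some }\mu>0\}.$$
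The usual narrow neighbourhoods lie in $\mathcal N(e,\Lambda)$ with $\Lambda$ constant. The one-sided wide neighbourhood defined by $xs\ge\beta\frac{x^Ts}{n}e$ lies in $\mathcal N(e,n/\beta)$.

For positive diagonal matrices $D_1,D_2$, the rescaled problem $\mathrm{LCP}(D_1MD_2,D_1q)$ has the variables $D_2^{-1}x$ and $D_1s$. Its central path is the $w$-central path of the original problem with $w=D_1^{-1}D_2e$. Hence, choosing a rescaling is the same as choosing $w$.

## 3 Search directions

Let $v=\sqrt{xs/\mu}$. At a feasible point, Newton's method applied to $\varphi(xs/\mu)=\varphi(e)$ gives [4,6]
$$\Delta s=M\Delta x,\qquad s\Delta x+x\Delta s=\mu vp_v,\qquad p_v=\frac{\varphi(e)-\varphi(v^2)}{v\varphi'(v^2)} .$$
Many algorithms choose the step length so that the whole step stays in a neighbourhood. Their trajectory is then a polygonal path in that neighbourhood. Full-Newton step methods only control the end points. The next lemma shows that this is enough.

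**Lemma 3.1** *Let $(x,s)$ and $(x_+,s_+)=(x+\Delta x,s+\Delta s)$ belong to $\mathcal F$, and put $r=s\Delta x+x\Delta s$.*

*(a) Suppose that for some $\mu>0$ and $K\ge1$ both $xs$ and $x_+s_+$ lie between $\mu w/K$ and $K\mu w$, and that $r\le K\mu w$. Then the segment joining the two points lies in $\mathcal N(w,2K^2)$.*

*(b) If $e^Tr\le0$, then the gap on the segment is at most $\max\{x^Ts,\ x_+^Ts_+\}$.*

*Proof* The set $\mathcal F$ is convex. Let $h=\frac12(xs_++x_+s)=xs+\frac12r$. For $0\le\alpha\le1$ we have
$$(x+\alpha\Delta x)(s+\alpha\Delta s)=(1-\alpha)^2xs+2\alpha(1-\alpha)h+\alpha^2x_+s_+ ,$$
which is a convex combination of three vectors. In case (a),
$$\frac{\mu w}{K}\le\sqrt{xs\,x_+s_+}\le h\le\frac32K\mu w .$$
In case (b), $e^Th\le x^Ts$. Both statements follow. □

Consider $\varphi(t)=t-\sqrt t$, for which $p_v=2(v-v^2)/(2v-e)$. The conditions $v>e/2$ and $\|p_v\|\le1$ maintained in [6] imply $v\le2e$ and $vp_v\le e$. Suppose they hold again after a step of length at most one and an update $\mu_+=(1-\theta)\mu$ with $0\le\theta\le0.9$. Then part (a) applies with $K=40$, however $\theta$ was selected.

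More generally, suppose that $xs/\mu$ and $x_+s_+/\mu$ stay in a fixed compact subinterval of $(0,\infty)$ on which $\varphi'$ is continuous and positive. Then part (a) applies to steps of length at most one, with a constant $K$. Our exponential bound even allows $K$ to be exponential in $n$.

## 4 A new family of problems

Let $U$ be Murty's matrix of order $m$, with ones on the diagonal, twos below it and zeros above it. Then
$$z^TUz=(e^Tz)^2\qquad\text{for all }z\in\mathbb R^m. \tag{4.1}$$
Let $E=ee^T$. For an integer $G\ge8$ we define the following matrix of order $n=3m$:
$$M=\begin{bmatrix}U&0&GE\\ GE&U&0\\ 0&GE&U\end{bmatrix}. \tag{4.2}$$
We split vectors into three blocks, as in $x=(x^1,x^2,x^3)$, and take block indices modulo 3. With $X_b=e^Tx^b$ we have
$$(Mx)^b=Ux^b+GX_{b-1}e .$$
The matrix is nonnegative and invariant under cyclic shifts of the blocks. The first lemma determines its handicap up to a factor of two and shows that rescaling cannot essentially reduce it.

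**Lemma 4.1** *The matrix $M$ is a $P$-matrix, and its handicap satisfies $1+4\kappa\le G^2/2$. The handicap $\kappa'$ of any rescaled matrix $D_1MD_2$ satisfies $1+4\kappa'\ge G^2/4$.*

*Proof* By (4.1), the products $x_j(Mx)_j$ in block $b$ add up to
$$p_b=X_b(X_b+GX_{b-1}).$$
The matrix of the map $(X_b)\mapsto(X_b+GX_{b-1})$ has the principal minors $1$ and $1+G^3$, so it is a $P$-matrix. If $x(Mx)\le0$, then every $p_b\le0$, and hence every $X_b=0$. Therefore $x^b(Ux^b)\le0$. Since $U$ is a $P$-matrix, $x=0$. Thus $M$ is a $P$-matrix.

Next we show that
$$\sum_b\max\{-p_b,0\}\le\frac{G^2}{2}\sum_b\max\{p_b,0\}. \tag{4.3}$$
After a cyclic shift and a change of sign we may assume $X_1,X_2\ge0$. Then $p_2=X_2^2+GX_1X_2\ge0$. If $X_3\ge0$, there is nothing to prove. Let $X_3=-z<0$, so that
$$p_3=z(z-GX_2),\qquad p_1=X_1(X_1-Gz).$$
If $z\le2GX_2$, then
$$-p_3\le\frac{G^2X_2^2}{4}\le\frac{G^2}{4}p_2,\qquad -p_1\le2G^2X_1X_2\le2Gp_2\le\frac{G^2}{4}p_2 .$$
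If $z>2GX_2$, then $p_3\ge z^2/2$ and $-p_1\le G^2z^2/4\le G^2p_3/2$. This proves (4.3). Since $x^TMx=\sum_bp_b$ and
$$\sum_j\max\{x_j(Mx)_j,0\}\ge\sum_b\max\{p_b,0\},$$
inequality (2.1) holds with $1+4\kappa=G^2/2$.

A rescaling multiplies each product $x_j(Mx)_j$ by a positive factor. Let $d_1,d_2,d_3$ be the factors of the first indices of the three blocks. Take $x$ supported on these indices, with values $0,1,-G/2$. The three products are $0,1,-G^2/4$, so $(1+4\kappa')d_2\ge d_3G^2/4$. Multiplying this inequality by its two cyclic shifts gives $1+4\kappa'\ge G^2/4$. □

We now define the right-hand side. Let $\Lambda$ and $L$ be positive integers, and let $k$ be the largest integer with
$$2^k\le\frac{G}{120}\sqrt{\frac m\Lambda}. \tag{4.4}$$
We assume that
$$G\ge480\sqrt\Lambda,\qquad kL\le\frac m2 . \tag{4.5}$$
In particular, $k\ge2$. For $i=1,\dots,L$ and $l=1,\dots,k$ put
$$\rho_i=8^iG,\qquad R_i=2^{k+1}\rho_i,\qquad \lambda_i=\frac{R_i}{G},\qquad c_l=2^{k-l+1}-1 .$$
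Furthermore, let
$$H=100\Lambda R_L^2+1,\qquad \epsilon=\frac{\lambda_1^2}{2}.$$

Let $w>0$ be given, and write $W_b=e^Tw^b$. After a cyclic shift of the blocks we may assume that $W_1\ge W_2$ and $W_1\ge W_3$. At least $m/2$ indices $j$ of the second block satisfy
$$w_j\le\frac{2W_2}{m}. \tag{4.6}$$
List $kL$ of them in increasing order, and cut the list into $L$ consecutive *groups* of size $k$. Denote the indices of group $i$ by $j(i,1)<\dots<j(i,k)$. The other indices of the second block are called *idle*. Define
$$q^1=0,\qquad q^3=He,\qquad q_j=H\ \text{ for idle }j,$$
$$q_{j(i,l)}=-3R_i-\rho_i(c_1+\dots+c_{l-1}). \tag{4.7}$$
This is an integer vector with $\|q\|_\infty=H$. Since $c_1+\dots+c_k<2^{k+1}$, we have $q_j\ge-4R_i$ in group $i$.

The large entries $H$ keep the variables of the third block and the idle variables close to zero. The first block makes $X_1$ behave like the square root of its gap. This number enters the second block multiplied by $G$.

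## 5 Complexity analysis

The first lemma is the usual doubling argument for the tent map, in a form that tolerates errors.

**Lemma 5.1** *Let $\rho>0$, and let $y_1,\dots,y_k$ be continuous, piecewise affine functions on $[a,b]$. Suppose that*
$$\bigl|\,y_{l+1}-|y_l|+\rho c_l\,\bigr|\le\rho\qquad(l=1,\dots,k-1) \tag{5.1}$$
*on $[a,b]$, and that $y_1(a)\ge2^{k+1}\rho$ and $y_1(b)\le-2^{k+1}\rho$. Then $y_k$ has at least $2^{k-1}-1$ breakpoints in $(a,b)$.*

*Proof* We claim that there are $2^{l-1}+1$ successive points at which $y_l$ has alternating signs and $|y_l|\ge2\rho c_l$. For $l=1$ we take $a$ and $b$.

Assume the claim for some $l<k$, and note that $c_l-1=2c_{l+1}$. At each of the given points, (5.1) yields
$$y_{l+1}\ge2\rho c_l-\rho c_l-\rho=2\rho c_{l+1}.$$
Between two consecutive points $y_l$ has a zero, and there
$$y_{l+1}\le-\rho c_l+\rho=-2\rho c_{l+1}.$$
Adding these zeros gives the claim for $l+1$.

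For $l=k$ we obtain $2^{k-1}$ successive intervals on which the increments of $y_k$ alternate in sign. Hence $y_k$ has at least $2^{k-1}$ affine pieces. □

In the rest of this section $M$ and $q$ are as in Section 4, and $g_b=(x^b)^Ts^b$ denotes the gap of block $b$. The following lemma relates $X_1$ to the gap.

**Lemma 5.2** *Let $(x,s)\in\mathcal F$.*

*(a) If $x^Ts\le\epsilon$, then $X_1\le\lambda_1$.*

*(b) If $g_3\le\Lambda g_1$ and $X_1\le5\lambda_i$ for some $i\le L$, then $g_1\le100\lambda_i^2$.*

*Proof* By (4.1), $q^1=0$ and the bound on the residual,
$$\bigl|\,g_1-X_1^2-GX_1X_3\,\bigr|\le X_1 . \tag{5.2}$$
If $X_1>\lambda_1$, then $X_1>2$ and $g_1\ge X_1^2-X_1>\lambda_1^2/2=\epsilon$. This proves (a).

Since $Mx\ge0$, we have $s^3\ge(H-1)e$. Under the assumptions of (b) it follows that
$$X_3\le\frac{\Lambda g_1}{H-1}=\frac{g_1}{100R_L^2}.$$
As $GX_1\le5R_L$, we get $GX_1X_3\le g_1/2$. Now (5.2) gives $g_1\le2(X_1^2+X_1)\le100\lambda_i^2$. □

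The next lemma shows that group $i$ forces many turns while $X_1$ moves from $5\lambda_i$ to $\lambda_i$.

**Lemma 5.3** *Consider a polygonal path in $\mathcal F$, defined on $[a,b]$, with $X_1(a)=5\lambda_i$ and $X_1(b)=\lambda_i$. Suppose that along the path*
$$g_2\le100\Lambda\lambda_i^2,\qquad x_js_j\le\frac{200\Lambda\lambda_i^2}{m}\quad\text{for all }j\text{ in group }i. \tag{5.3}$$
*Then the path has at least $2^{k-1}-1$ breakpoints in $(a,b)$.*

*Proof* By (4.4) and (4.5), the bounds (5.3) imply
$$g_2\le\frac{R_i^2}{16},\qquad x_js_j\le\frac{800\Lambda4^k}{mG^2}\rho_i^2\le\frac{\rho_i^2}{16}.$$
Hence $2\min\{x_j,s_j\}\le\rho_i/2$ in group $i$. Every idle index has $s_j\ge H-1$, so the idle variables $x_j$ add up to at most $g_2/(H-1)\le1$.

For each index $j$ of the second block we have
$$s_j-x_j=2\sum_{j'<j}x_{j'}+GX_1+q_j+\zeta_j,\qquad|\zeta_j|\le1, \tag{5.4}$$
where the sum runs over the second block. Put $y_l=s_{j(i,l)}-x_{j(i,l)}$. We verify the assumptions of Lemma 5.1 with $\rho=\rho_i$.

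Let $j=j(i,l)$ with $l<k$. Only idle indices lie between $j$ and $j(i,l+1)$. Subtracting the two equations (5.4) and using (4.7), we obtain
$$\bigl|\,y_{l+1}-(y_l+2x_j)+\rho_ic_l\,\bigr|\le4 .$$
Moreover,
$$y_l+2x_j=x_j+s_j=|y_l|+2\min\{x_j,s_j\}.$$
Since $\rho_i/2+4\le\rho_i$, condition (5.1) holds.

At the point $a$, equation (5.4) gives $y_1\ge5R_i-3R_i-1\ge R_i$.

At the point $b$, every index $j$ of an earlier group satisfies
$$s_j\ge R_i-4R_{i-1}-1\ge\frac{R_i}{4}.$$
Therefore the variables $x_j$ of the earlier groups add up to at most $4g_2/R_i\le R_i/4$. Including the idle variables, (5.4) yields
$$y_1(b)\le2\left(\frac{R_i}{4}+1\right)+R_i-3R_i+1\le-R_i .$$
As $R_i=2^{k+1}\rho_i$, Lemma 5.1 applies. The function $y_k$ is linear in $(x,s)$, so each of its breakpoints is a breakpoint of the path. □

We can now prove the main result.

**Theorem 5.4** *Assume (4.5), and let $\kappa$ be the handicap of the matrix (4.2). For every $w>0$ there is an integer vector $q$ with $\|q\|_\infty\le H$ for which the following statements hold.*

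*(i) Every polygonal path in $\mathcal N(w,\Lambda)$ that starts with gap at least $64^{L+1}\Lambda\epsilon$ and ends with gap at most $\epsilon$ has at least*
$$L\,2^{k-2}\ \ge\ \frac{L}{1200}\sqrt{\frac{(1+4\kappa)n}{\Lambda}}$$
*segments.*

*(ii) There is a point $(\bar x,\bar s)$ of the $w$-central path with the following property. Every polygonal path in $\mathcal F$ that starts there, satisfies $xs\le\Lambda\bar x\bar s$ throughout, and ends with gap at most $\bar x^T\bar s/600$ has at least $2^{k-1}$ segments.*

*Proof* Take $q$ from Section 4. At a point of $\mathcal N(w,\Lambda)$ we have $g_1\ge\mu W_1$. Since $W_1$ is the largest block weight, (4.6) gives
$$g_2\le\Lambda g_1,\qquad g_3\le\Lambda g_1,\qquad x_js_j\le\frac{2\Lambda g_1}{m}\quad\text{in all groups}. \tag{5.5}$$

(i) If $X_1\le5\lambda_L$, then Lemma 5.2(b) and (5.5) bound the gap by $300\Lambda\lambda_L^2$. The initial gap is at least $64^{L+1}\Lambda\epsilon=2048\Lambda\lambda_L^2$, so the path starts with $X_1>5\lambda_L$. By Lemma 5.2(a), it ends with $X_1\le\lambda_1$.

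Let $b_i$ be the first time at which $X_1=\lambda_i$, and let $a_i$ be the last earlier time at which $X_1=5\lambda_i$. On $[a_i,b_i]$ we have $\lambda_i\le X_1\le5\lambda_i$. These $L$ intervals are disjoint, because $\lambda_{i+1}=8\lambda_i$. On each of them, Lemma 5.2(b) and (5.5) imply (5.3). By Lemma 5.3, the path has at least $L(2^{k-1}-1)\ge L2^{k-2}$ breakpoints. Finally, the maximality of $k$ and Lemma 4.1 give
$$2^{k-2}>\frac{G}{960}\sqrt{\frac m\Lambda}\ge\frac1{960}\sqrt{\frac{2(1+4\kappa)n}{3\Lambda}}\ge\frac1{1200}\sqrt{\frac{(1+4\kappa)n}{\Lambda}} .$$

(ii) The $w$-central path lies in $\mathcal N(w,\Lambda)$, and its gap takes all positive values. By the argument above, it contains a point $(\bar x,\bar s)$ with $X_1=5\lambda_1$. At this point $g_1\le100\lambda_1^2$, and (5.5) holds with 1 in place of $\Lambda$. In particular, $\bar x^T\bar s\le300\lambda_1^2=600\epsilon$.

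The condition $xs\le\Lambda\bar x\bar s$ now implies (5.3) for $i=1$ along the whole path. The final gap is at most $\epsilon$, so $X_1$ reaches $\lambda_1$ by Lemma 5.2(a). Lemma 5.3 completes the proof. □

The number $k$ is only logarithmic in $G$. Thus $G$ may be exponential in $n$, which leads to the following corollary.

**Corollary 5.5** *Let $n\ge216$ be a multiple of 12. There is a $P$-matrix $M$ of order $n$ with $O(n)$-bit integer entries, and a number $g^*=2^{O(n)}$, with the following property. For every $w>0$ there is a vector $q$ with $O(n)$-bit integer entries such that every polygonal path in $\mathcal N(w,2^{n/12})$ from gap at least $g^*$ to gap at most 1 has at least $2^{n/24}/120$ segments.*

*For $w=e$ the following statements also hold.*

*(a) There is a strictly feasible starting point with $O(n)$-bit integer entries and gap at least $g^*$ that lies in $\mathcal N(e,1+2^{1-n/12})$.*

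*(b) Consider a sequence of feasible points that starts at the central point $(\bar x,\bar s)$ of Theorem 5.4. Suppose that the gap never exceeds its initial value and that every step satisfies $s^T\Delta x+x^T\Delta s\le0$. Then at least $2^{n/24}/120$ steps are needed to divide the gap by 600.*

*Proof* Take $m=n/3$, $G=\Lambda=2^{m/4}$ and $L=1$. Since $m\ge72$, conditions (4.5) hold. We have $H=2^{O(n)}$, $\epsilon\ge1$ and
$$2^{k-2}>\frac{2^{m/8}\sqrt m}{960}\ge\frac{2^{n/24}}{120}.$$
The first statement is Theorem 5.4(i) with $g^*=64^2\Lambda\epsilon$.

For (a), take $x=He$ and $s=Mx+q$. In each block, the $j$-th entry of $Me$ is $Gm+2j-1$. Hence $HGm\le s_j\le H(G+2)m$ for all $j$. The point therefore lies in $\mathcal N(e,1+2/G)$, and its gap exceeds $H^2\ge g^*$.

For (b), Lemma 3.1(b) shows that the gap is at most $\bar x^T\bar s$ on every segment. Consequently $xs\le n\bar x\bar s\le\Lambda\bar x\bar s$, and Theorem 5.4(ii) applies. □

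**Remark 5.6** Higher-order steps do not avoid the bound. A polynomial of degree $d\ge1$ has at most $d$ monotone pieces. The same proofs therefore show that a trajectory made of polynomial arcs of degree at most $d$ needs at least $2^{k-1}/d$ arcs.

**Remark 5.7** Infeasible methods with a sufficiently large starting point $x=s=Te$ are also covered. Suppose that along the trajectory the residual is $\nu$ times the initial one, where $\nu$ decreases. Suppose also that the gap is at least a fixed multiple of $\nu nT^2$ and that the products satisfy the condition defining $\mathcal N(e,\Lambda)$. The initial residual is $O(T)$ as $T\to\infty$, so the gap is $\Omega(T)$ when the trajectory enters $\mathcal F$. For large $T$, Theorem 5.4(i) applies to the remaining part.

## 6 Sharpness of the bounds

The standard estimate for Newton directions of $P_*(\kappa)$-LCPs [15] gives a matching upper bound on the number of segments. It is a geometric statement and does not describe an algorithm.

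**Proposition 6.1** *Consider a strictly feasible LCP with a $P_*(\kappa)$-matrix, and let $\Lambda>1$ and $\omega>1$. The central points with parameters $\mu$ and $\mu/\omega$ can be joined in $\mathcal N(e,\Lambda)$ by a feasible polygonal path with at most*
$$\left\lceil\frac{4\sqrt{(1+2\kappa)n}\,\ln\omega}{\ln\Lambda}\right\rceil$$
*segments.*

*Proof* Let $u$ and $z$ be the derivatives of $\ln x$ and $\ln s$ with respect to $\ln\mu$ along the central path. Then $u+z=e$ and $sz=M(xu)$. Since $u_jz_j\le1/4$, inequality (2.1) applied to $xu$ gives $u^Tz\ge-\kappa n$. Hence
$$\|u\|^2+\|z\|^2\le(1+2\kappa)n .$$
Divide the range of $\ln\mu$ into intervals of length at most $\ln\Lambda/(4\sqrt{(1+2\kappa)n})$. On each interval, every coordinate stays within a factor $\Lambda^{1/4}$ of its initial value. The same holds on the chord, which therefore lies in $\mathcal N(e,\Lambda)$. □

Fix an integer $\Lambda\ge2$, and let $n=3m$. For large $\kappa$ and $\omega\ge64^2\Lambda$, choose
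$$G=\left\lfloor\sqrt{2(1+4\kappa)}\right\rfloor,\qquad L=\left\lfloor\log_{64}\frac\omega\Lambda\right\rfloor-1 .$$
The matrix (4.2) is then a $P_*(\kappa)$-matrix. Conditions (4.5) hold whenever $\log\omega\cdot\log(\kappa n)\le cn$, where $c>0$ is a small constant. In this range, Theorem 5.4 and Proposition 6.1 show that the worst-case number of segments has order exactly $\sqrt{\kappa n}\log\omega$.

The next proposition shows that $w$ cannot be allowed to depend on $q$.

**Proposition 6.2** *Let $M$ be a $P$-matrix, and suppose that the solution of $\mathrm{LCP}(M,q)$ is strictly complementary. Then there is a vector $w>0$ with the following property. For all $g'>g''>0$, some feasible polygonal path in $\mathcal N(w,24)$ goes from gap at least $g'$ to gap at most $g''$ in $O(1+\log(g'/g''))$ segments. The implied constant is absolute.*

*Proof* Exchange $x_j$ and $s_j$ for the indices at which $x_j$ is positive in the solution. This principal pivot preserves the $P$-property [3], so we may assume $q>0$. Let $d$ solve $\mathrm{LCP}(M,-q)$, and let $J$ be its support. For $t>0$ put
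$$\hat s(t)=q+tMd .$$
Then $\hat s(t)\ge(1+t)q$, with equality on $J$. Set $w_j=d_jq_j$ on $J$ and $w_j=\eta>0$ elsewhere, and define
$$x(t)=\frac{t(1+t)w}{\hat s(t)},\qquad s(t)=Mx(t)+q .$$
We have $0\le x(t)-td\le\eta te/q$. Hence, if $\eta$ is small enough,
$$\frac12\hat s(t)\le s(t)\le\frac32\hat s(t)\qquad\text{for all }t>0 .$$
Doubling $t$ multiplies each entry of $\hat s$ by a factor in $[1,2]$ and each entry of $x$ by a factor in $[1,4]$. On the chord between the parameters $t$ and $2t$, it follows that
$$\tfrac12\,t(1+t)w\le xs\le12\,t(1+t)w .$$
Halving $t$ at least halves $t(1+t)$, so these chords form the required path. □

The weights in this proof are built from the solution, so the proposition does not give an algorithm.

## 7 Discounted games

In a deterministic discounted game, each state belongs to one of the players Max and Min and has two outgoing edges with rewards. Let $V$ be a vector of tentative values. An edge with reward $r$ and head $j$ offers the amount $r+\gamma V_j$. The *slack* of an edge leaving a Max state $i$ is $V_i$ minus the offered amount. At a Min state the sign is reversed.

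Denote the two slacks at state $i$ by $x_i$ and $s_i$. Then $V$ is an affine function of $x$, and the optimality equations become an LCP with a $P$-matrix [10,12]. Hansen and Ibsen-Jensen [10] showed that its handicap can be large. We show that the number of segments can be large too. Exponential lower bounds for pivot algorithms on this formulation appear in [9].

**Theorem 7.1** *Let $\Lambda\ge1$ and $0<1-\gamma\le1/(160\sqrt\Lambda)$. There is a deterministic game with discount factor $\gamma$, with $n=O(\log\frac1{1-\gamma})$ states and with integer rewards of magnitude $O(\frac1{1-\gamma})$, that has the following property. Every feasible polygonal path in $\mathcal N(e,\Lambda)$ from gap at least $n$ to gap at most $1/(3200\Lambda)$ has at least*
$$\frac{1}{160\sqrt\Lambda\,(1-\gamma)}$$
*segments.*

*Proof* Let $k$ now be the largest integer with $2^k\le1/(40\sqrt\Lambda(1-\gamma))$, and put $R=2^{k+1}$. Then
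$$\frac1{40\sqrt\Lambda}<(1-\gamma)R\le\frac1{20\sqrt\Lambda}. \tag{7.1}$$
Let $c_0=3R$ and $c_l=2^{k-l+1}-1$ for $1\le l\le k$.

For $l=0,\dots,k$, the game has one Max state with tentative value $A_l$ and one Min state with tentative value $B_l$. Both states of level 0 have two loops with reward 0. Both states of level $l\ge1$ have an edge with reward $-c_{l-1}$ to the Max state of level $l-1$, and an edge with reward 0 to the Min state of level $l-1$.

At level 0, the slacks equal $(1-\gamma)A_0$ at the Max state and $-(1-\gamma)B_0$ at the Min state. Put $D=A_0-B_0$. At a feasible point of $\mathcal N(e,\Lambda)$ we obtain
$$x_js_j\le\Lambda(1-\gamma)^2D^2\ \text{ for all }j,\qquad x^Ts\ge\tfrac12(1-\gamma)^2D^2 .$$
By (7.1), $D\le5R$ implies that all products are at most $1/16$. Hence the path starts with $D>5R$. The second inequality and (7.1) show that it ends with $D\le R$. Choose an interval on which $D$ goes from $5R$ to $R$ and stays between these values.

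The two amounts offered at level $l\ge1$ differ by
$$y_l=\gamma(A_{l-1}-B_{l-1})-c_{l-1}.$$
The value $A_l$ is the larger amount plus the smaller slack of its state. Similarly, $B_l$ is the smaller amount minus the smaller slack of its state. Each of these two slacks is at most $1/4$. Thus $A_l-B_l=|y_l|+\sigma_l$ with $0\le\sigma_l\le1/2$, and
$$y_{l+1}=\gamma(|y_l|+\sigma_l)-c_l .$$
We have $|y_1|\le3R$ and $|y_{l+1}|\le\max\{|y_l|+\frac12,\,c_l\}$, so $|y_l|\le4R$ for all $l$. Therefore
$$\bigl|\,y_{l+1}-|y_l|+c_l\,\bigr|\le4(1-\gamma)R+\tfrac12\le1 .$$
Finally, $y_1=\gamma D-3R$ is at least $R$ at the start of the interval and at most $-R$ at its end. Lemma 5.1 with $\rho=1$ gives at least $2^{k-1}=R/4$ segments, and (7.1) completes the proof. □

For fixed $\Lambda$ and $\gamma=1-2^{-N}$, the game has $O(N)$ states and $O(N)$-bit data, and it requires $\Omega(2^N)$ segments. The dependence on $1-\gamma$ agrees with that of the upper bound in [16].

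## 8 Conclusion

We proved that path-following in a wide neighbourhood takes exponentially many steps on some $P$-matrix LCPs of polynomial size. This holds for the direction generated by $\varphi(t)=t-\sqrt t$, for any other direction whose steps stay in such a neighbourhood, and after any rescaling chosen from the matrix alone. In the range described in Section 6, the exact worst-case order is $\sqrt{\kappa n}\log\omega$.

A polynomial IPM for sufficient LCPs therefore needs more than a new transformation of the centering equation. It must leave neighbourhoods of exponential width, or choose its weights using the right-hand side. For $P$-matrices and strictly complementary solutions, Proposition 6.2 shows that good weights always exist. Whether they can be found efficiently remains open.
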